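# Selective Matchings Under Biased Log-Concave Evaluations: A Dimension-Free Ceiling on Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stable matching markets in which one group's scores are multiplied by a bias factor $\beta<1$. For two institutions, two independent uniform attributes and moderate bias, Kumar and Vishnoi showed that this group is best represented when the institutions evaluate candidates identically. We prove an approximate form of that conclusion for any number of institutions, any complete preferences, and any nonnegative linear scores of jointly log-concave attributes. If total capacity is at most half the size of the advantaged group, then the representation ratio is no larger than it would be if all institutions adopted the fairest of their scores, at a milder bias $\beta'<1$ that depends only on $\beta$. The constants are far from practical, but they are independent of the market.

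The proof rests on a new inequality comparing the upper tail of the maximum of a log-concave vector with the tails of its coordinates. This inequality also proves the Latała–Wojtaszczyk conjecture on weak and strong moments in its two-constant form, for every log-concave vector and every norm, with leading constant arbitrarily close to one.

## 1 Introduction

Schools and employers rank the same candidates using overlapping information. When that information understates the merit of one group, variety in evaluation looks like a natural safeguard, because a candidate who is undervalued by one scoring rule has further chances under the others. This intuition underlies much of the concern about algorithmic monoculture [5, 12, 14].

Kumar and Vishnoi [15] found the opposite in a market that they could solve exactly. It has two institutions and two independent uniform attributes, and all candidates prefer the same institution. When the market is selective and the bias is moderate, the representation of the disadvantaged group is highest under fully aligned evaluations. Their proof computes areas of regions in a square. They expect the trend to survive under weaker assumptions, and they list multi-attribute correlation as a direction for future work.

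In a large market, the rejected candidates form a polytope with many facets in a high-dimensional space, and the attributes may depend on one another. Even a small benefit from each additional scoring rule could accumulate. This leads to our question:

*Can a market with sufficiently many different evaluations neutralize a bias that would be severe under each of them alone?*

**Our contributions.** We show that it cannot, in selective markets with log-concave attributes and nonnegative linear scores.

1. **A ceiling on representation.** Suppose total capacity is at most half the size of the advantaged group. Then a market with bias $\beta$ is no fairer than the best of its aligned versions with bias $1-\kappa(1-\beta)^6$, where $\kappa>0$ is universal (Theorem 4.3). The number of institutions, the number of attributes and the preferences do not enter. Some change of bias is necessary, and log-concavity of each score separately is not enough (Section 5).

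2. **An inequality for the best of many scores.** For a log-concave vector with nonnegative means, we bound the growth of the maximum between any two tail levels in terms of the growth of single coordinates between the same levels (Theorem 4.1).

3. **Weak and strong moments.** For every log-concave vector $X$, every norm, every $p\ge1$ and every $\varepsilon\in(0,1]$, we obtain
$$
(\mathbb E\|X\|^p)^{1/p}\le(1+\varepsilon)\,\mathbb E\|X\|+\frac C\varepsilon\sup_{\|t\|_*\le1}(\mathbb E|\langle t,X\rangle|^p)^{1/p},
$$
with $C$ universal (Corollary 4.2). This proves the two-constant form of the conjecture of Latała and Wojtaszczyk [19, 16].

## 2 Related work

The multiplicative model of bias is due to Kleinberg and Raghavan [13]. Celis, Kumar, Vishnoi and Xu [8] study it for several institutions sharing one score, and [15], our starting point, adds partial correlation. Peng and Garg [24] compare monoculture with independent evaluation in matching markets. Castera, Loiseau and Pradelski [7] study correlation that differs between groups. We use the continuum framework of Azevedo and Leshno [3].

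The conjecture on weak and strong moments asks for the inequality in our third contribution with two unspecified universal constants. The Euclidean case is Paouris' inequality [23, 1]. Latała and Wojtaszczyk [19] proved it for symmetric product log-concave measures and for uniform measures on $\ell_r$ balls. Latała and Strzelecka [18] treated $\ell_r$ norms with a constant proportional to $r$, and Latała and Nayar [17] gave a dimension-dependent comparison for all norms.

Recent work establishes Sudakov minoration for unconditional log-concave vectors [4] and studies their suprema through exponential tilts [25]. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures appears in [22]. We know of no earlier proof of the moment comparison for all log-concave vectors and all norms. For the Euclidean norm of an isotropic vector, our estimate has the form of the deviation bound of Lee and Vempala [20].

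Our proof differentiates an entropically regularized transport problem and applies the Brascamp–Lieb inequality [6]. Delalande and Mérigot [10] used that inequality to prove stability of transport potentials. Delalande [9] used related convexity to control their derivative in the regularization parameter. The new element here is to vary the law of the scores together with the regularization, and to compare the two resulting entropies.

## 3 Model

There are $m$ institutions with positive capacities summing to $c$. Candidates form a continuum, divided into an advantaged group $G_1$ and a disadvantaged group $G_2$ of masses $\nu_1,\nu_2>0$. We call the market *selective* if $c\le\nu_1/2$.

**Correlated evaluations.** Each candidate has an attribute vector $v\in\mathbb R^d$, with the same log-concave law in both groups. This means that $v$ has a density $e^{-V}$, with $V$ convex and possibly infinite, on some affine subspace. Examples include correlated Gaussians and uniform laws on convex bodies. Institution $j$ uses the score $u_j=\langle w_j,v\rangle$, which we assume is nonnegative and not almost surely constant.

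The model of [15] has $v$ uniform on $[0,1]^2$, $u_1=v_1$ and $u_2=\gamma v_1+(1-\gamma)v_2$. We use the standard facts that linear images and convolutions preserve log-concavity, and that a real log-concave variable has a log-concave tail function.

**Bias in evaluations.** Institution $j$ observes $u_j$ for a candidate in $G_1$ and $\beta_ju_j$ for a candidate in $G_2$, where $0<\beta_j\le\beta<1$.

**Stable matching.** Each candidate ranks all institutions and prefers any of them to being unmatched. Rankings may depend on group and attributes. As in [3], a stable matching is described by cutoffs $s_1,\dots,s_m$. Candidates attend their favorite institution among those whose cutoff they meet, and every institution is full.

**Metrics.** Let $\rho_g$ be the matched fraction of $G_g$, so that
$$
\nu_1\rho_1+\nu_2\rho_2=c. \tag{1}
$$
The *representation ratio* is $\mathcal R=\rho_2/\rho_1$.

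The *aligned ratio* $\mathcal R_j(\beta')$ is the representation ratio when every institution uses the score $u_j$ with bias $\beta'$. Only the lowest cutoff $t_j$ then matters, and
$$
\mathcal R_j(\beta')=\frac{\Pr[u_j\ge t_j/\beta']}{\Pr[u_j\ge t_j]},
\qquad
\nu_1\Pr[u_j\ge t_j]+\nu_2\Pr[u_j\ge t_j/\beta']=c. \tag{2}
$$

## 4 Main results

**Step 1: Reducing the market to its best score.** In a selective market all cutoffs are positive, since otherwise all of $G_1$ would be matched. Set $Y_j=u_j/s_j$ and $M=\max_jY_j$. The vector $Y$ is log-concave, $M$ has no atoms, and
$$
\rho_1=\Pr[M\ge1],\qquad \rho_2\le\Pr[M\ge1/\beta]. \tag{3}
$$
Preferences affect these quantities only through the cutoffs. It therefore suffices to show that the tail of $M$ falls quickly whenever the tail of every $Y_j$ does.

**Step 2: Measuring tails by entropy.** For a random variable $Z$ with some finite exponential moment of $|Z|$, write $\Lambda_Z(h)=\log\mathbb Ee^{hZ}$ and
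$$
\mathcal E_p(Z)=\inf_{h>0}\frac{p+\Lambda_Z(h)}h\qquad(p\ge0).
$$
This is the entropic value-at-risk [2], the Chernoff estimate of the quantile with tail probability $e^{-p}$. It has the following elementary properties.

- **(E1)** It is nondecreasing and concave in $p$, with $\mathcal E_0(Z)=\mathbb EZ$. It is monotone in $Z$ and commutes with increasing affine maps.
- **(E2)** $\Pr[Z>\mathcal E_p(Z)]\le e^{-p}$. Also, $\Pr[Z\ge t]\ge e^{-p}$ implies $\mathcal E_p(Z)\ge t$.
- **(E3)** If $Q$ has relative entropy at most $p$ with respect to the underlying law, then $\mathbb E_QZ\le\mathcal E_p(Z)$.
- **(E4)** If $\Pr[Z>x+t]\le e^{-t/B}$ for all $t\ge0$, then $\mathcal E_p(Z)\le x+2B(p+\log2)$.

Property (E2) is Markov's inequality, and (E4) follows by taking $h=1/(2B)$. Property (E3) follows from the Gibbs inequality
$$
\mathbb E_QF-\mathrm{KL}(Q\|P)\le\log\mathbb E_Pe^F, \tag{4}
$$
in which equality holds when $dQ\propto e^FdP$.

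**Step 3: Comparing the best score with a single score.**

**Theorem 4.1 (Growth of the maximum).** *Let $Y$ be a log-concave vector in $\mathbb R^m$ with $\mathbb EY_j\ge0$ for all $j$, and let $M=\max_jY_j$. For $0\le p<q$, put*
$$
\Delta=\max_j\big(\mathcal E_q(Y_j)-\mathcal E_p(Y_j)\big).
$$
*Then*
$$
\mathcal E_q(M)-\mathcal E_p(M)\le14\sqrt{\Delta\,\mathcal E_q(M)}.
$$

The proof uses an auxiliary market, in which each score vector is assigned at random to one coordinate, subject to fixed capacities. When the assignment is noisy, the cost of tilting the law of $Y$ upward is governed by single coordinates. When the noise vanishes, that cost is governed by $M$. Log-concavity limits how much the tilted law can move as the noise is removed.

The case $p=0$ gives the moment comparison.

**Corollary 4.2 (Weak and strong moments).** *There is a universal $C$ with the following property. Let $X$ be a log-concave vector in $\mathbb R^d$, let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, and let $p\ge1$. With $\sigma_p=\sup_{\|t\|_*\le1}(\mathbb E|\langle t,X\rangle|^p)^{1/p}$,*
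$$
(\mathbb E\|X\|^p)^{1/p}\le\mathbb E\|X\|+C\sqrt{\sigma_p\,\mathbb E\|X\|}+C\sigma_p.
$$

**Step 4: Bounding the representation ratio.** The matching problem needs Theorem 4.1 with $p>0$, because both groups may be selected far out in the tail.

**Theorem 4.3 (Ceiling on representation).** *Let $\kappa=10^{-10}$ and $\beta'=1-\kappa(1-\beta)^6$. In the model of Section 3, every stable matching of a selective market satisfies*
$$
\mathcal R\le\max_{1\le j\le m}\mathcal R_j(\beta').
$$

## 5 Analysis and intervention

**Limits of diversification.** Suppose a designer has a menu of scores satisfying the assumptions of Section 3, and a representation target $\tau$. If every score on the menu misses the target when used alone at bias $\beta'$, then every selective market of the same total capacity built from the menu misses it at bias $\beta$. Adding institutions, redistributing seats and changing preferences cannot alter this. In particular, if the aligned ratios tend uniformly to zero for each fixed bias along a sequence of such markets, then so does $\mathcal R$.

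Two examples explain the form of the theorem. Both have $\nu_1=\nu_2=1$, two institutions of capacity $1/4$, a common bias $\beta$, and uniformly random preferences.

**Example 1 (The bias must be relaxed).** Let $u_j=K+\xi_j$, where $\xi_1,\xi_2$ are independent standard exponentials, and let $1/\beta=1+(\log2)/K$. The cutoffs are $K+O(1)$. As $K\to\infty$, the bias therefore halves the probability of meeting each cutoff, and $\mathcal R_j(\beta)\to1/2$.

In the decentralized market, let $x>0$ be the limiting probability that a member of $G_1$ meets a given cutoff. Then
$$
\mathcal R\longrightarrow\frac{1-(1-x/2)^2}{1-(1-x)^2}=\frac{4-x}{8-4x}>\frac12 .
$$
So Theorem 4.3 is false with $\beta'=\beta$.

**Example 2 (Joint log-concavity matters).** Let $u_1$ be uniform on $[0,1]$. Obtain $u_2$ from $u_1$ by exchanging the intervals $[3/4,7/8)$ and $[7/8,1)$ by translation. Both scores are uniform, but their joint law is not log-concave.

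For $\beta=6/7$, the cutoffs $s_1=s_2=3/4$ clear the market. They match exactly the candidates with $u_1\ge3/4$ in each group, so $\mathcal R=1$. Yet $\mathcal R_j(\beta')<1$ for every $\beta'<1$.

## 6 Proofs of results for noisy assignments

Call a probability measure $\mu$ on $\mathbb R^m$ *regular* if its density is $e^{-V}$, with $V$ smooth and $\nabla^2V$ bounded below by a positive multiple of the identity. Such a measure has Gaussian tails, which justifies every differentiation under an integral below. In this section we fix a regular $\mu$ and a probability vector $\pi$ with positive entries.

An *assignment* is a joint law $Q$ of $(Y,J)\in\mathbb R^m\times[m]$ such that $J\sim\pi$ and
$$
D(Q):=\mathrm{KL}(Q_Y\|\mu)<\infty .
$$
Let $I(Q)$ be the mutual information between $Y$ and $J$. The chain rule gives
$$
D(Q)+I(Q)=\sum_j\pi_j\,\mathrm{KL}(Q_{Y\mid J=j}\|\mu). \tag{5}
$$
For $a,b>0$, define
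$$
\Psi(a,b)=\sup_Q\big\{\mathbb E_QY_J-aD(Q)-bI(Q)\big\}. \tag{6}
$$

### 6.1 The optimal assignment

For $z\in\mathbb R^m$, write
$$
r=\frac ba,\qquad A(y)=\log\sum_ke^{y_k/b-z_k},\qquad\theta_j(y)=e^{y_j/b-z_j-A(y)},
$$
and consider the probability law
$$
P_{a,b}(dy,j)\ \propto\ e^{rA(y)}\,\theta_j(y)\,\mu(dy). \tag{7}
$$

**Lemma 6.1 (Clearing the capacities).** *There is a smooth choice of $z=z(a,b)$ for which $J\sim\pi$ under $P_{a,b}$, and this law attains the supremum in (6). Write $D(a,b)$ and $I(a,b)$ for its two entropies. Then $\partial_a\Psi=-D$, and $D$ is nonincreasing in $a$.*

*Proof.* Let
$$
G(z)=\frac1r\log\int e^{rA}\,d\mu+\langle\pi,z\rangle .
$$
This function is unchanged when a constant is added to all $z_j$, and $\partial_jG=\pi_j-P_{a,b}(J=j)$. Since $A(y)\ge y_j/b-z_j$ for every $j$,
$$
G(z)\ge\langle\pi,z\rangle-\min_jz_j-\text{const}.
$$
Thus $G$ attains a minimum on $\{\sum_jz_j=0\}$. Its second derivative in a direction $g$ is
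$$
r\operatorname{Var}(\mathbb E[g_J\mid Y])+\mathbb E\operatorname{Var}(g_J\mid Y),
$$
which is positive unless $g$ is constant. The minimizer is therefore unique, and it is smooth in $(a,b)$ by the implicit function theorem.

Now let $Q$ be any assignment, with conditional probabilities $\theta'_j(y)$, and let $H(\pi)$ be the Shannon entropy of $\pi$. Since $I(Q)=\mathbb E_Q\log\theta'_J(Y)+H(\pi)$, Jensen's inequality gives
$$
\frac1b\mathbb E_QY_J-I(Q)\le\mathbb E_QA+\langle\pi,z\rangle-H(\pi),
$$
with equality when $\theta'=\theta$. By (4), the quantity $b\,\mathbb E_QA-aD(Q)$ is largest when $Q_Y\propto e^{rA}\mu$. Hence $P_{a,b}$ is optimal.

Finally, $\Psi$ is convex in $a$, as a supremum of affine functions, and $-D(a,b)$ is a subgradient that depends continuously on $a$. $\square$

### 6.2 Comparing the two entropies

We use the Brascamp–Lieb inequality [6]. If a probability density is proportional to $e^{-\Phi}$, with $\Phi\in C^2$ and $\nabla^2\Phi\succ0$, then every square-integrable $F\in C^1$ satisfies
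$$
\operatorname{Var}F\le\mathbb E\big\langle(\nabla^2\Phi)^{-1}\nabla F,\nabla F\big\rangle .
$$

**Lemma 6.2 (Entropy comparison).** *Along a smooth curve in the region $0<b<a$ with $\dot b=-b$ and $\dot a=\varepsilon a$, where $\varepsilon$ may vary along the curve,*
$$
\varepsilon\dot D\le r^2\dot I .
$$

*Proof.* Expectations are under $P_{a,b}$, and a bar denotes conditional expectation given $Y$.

**Differentiating the assignment.** Put
$$
W=Y_J/b-\dot z_J,\qquad U=W-\overline W,\qquad f=A-\overline W .
$$
For fixed $(y,j)$, the derivative of $y_j/b-z_j$ is $W$. Hence the derivative of $A$ is $\overline W$, and that of $\log\theta_J$ is $U$.

Since $\dot r=-(1+\varepsilon)r$, the derivative of $rA$ is $-r(f+\varepsilon A)$. Let
$$
\zeta=-(f+\varepsilon A)+\mathbb E(f+\varepsilon A).
$$
The log-density of $Y$ then has derivative $r\zeta$, and the log-density of $(Y,J)$ has derivative $U+r\zeta$. The law of $J$ stays fixed, so
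$$
\mathbb E[(U+r\zeta)g]=0\quad\text{for every function }g\text{ of }J. \tag{8}
$$

Differentiating the relative entropy gives $\dot D=r^2\mathbb E[\zeta A]$. By the definition of $\zeta$,
$$
\varepsilon\dot D=-r^2\big(\mathbb E\zeta^2+\mathbb E[\zeta f]\big).
$$
Next, $\log\theta_J$ differs from $W-A=U-f$ by a function of $J$. Using (8) and $\overline U=0$,
$$
\dot I=\mathbb E[(U+r\zeta)\log\theta_J]=\mathbb EU^2-r\,\mathbb E[\zeta f].
$$
The lemma is therefore equivalent to
$$
\mathbb EU^2+\mathbb E\zeta^2+(1-r)\,\mathbb E[\zeta f]\ge0. \tag{9}
$$

**A conditional variance bound.** Let $\Sigma=\operatorname{diag}(\theta)-\theta\theta^{\mathsf T}$. Given $J=j$, the vector $Y$ has potential
$$
\Phi=V-y_j/b+(1-r)A,\qquad\nabla^2\Phi=\nabla^2V+(1-r)\Sigma/b^2 .
$$
Let $g$ be a function of $J$, and let $\chi(y)$ be the vector with entries $y_k/b-\dot z_k-g_k$. Then $f+\bar g=A-\langle\theta,\chi\rangle$. We have $\nabla A=\theta/b$, and the Jacobian of $\theta$ is $\Sigma/b$. The terms $\theta/b$ cancel, leaving
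$$
\nabla(f+\bar g)=-\Sigma\chi/b .
$$
Since $\nabla^2\Phi\succ(1-r)\Sigma/b^2$, we have $\Sigma(\nabla^2\Phi)^{-1}\Sigma\preceq b^2\Sigma/(1-r)$. Also, $\langle\Sigma\chi,\chi\rangle=\operatorname{Var}(W-g\mid Y)$. Applying Brascamp–Lieb for each $j$ and averaging over $j$ yields
$$
(1-r)\,\mathbb E\operatorname{Var}(f+\bar g\mid J)\le\mathbb E\big(U-(g-\bar g)\big)^2. \tag{10}
$$

**Choosing the test function.** Let $k=(1-r)/(1+r)\in(0,1)$. The map $g\mapsto\mathbb E[f+k\bar g\mid J]$ is a contraction in the supremum norm on functions of $J$. Let $g$ be its fixed point, and set
$$
N=g-\bar g,\qquad B=f-(1-k)\bar g .
$$
Then
$$
f+k\bar g-\mathbb E[f+k\bar g\mid J]=B-N .
$$
Moreover $\mathbb E[BN]=0$, because $B$ is a function of $Y$ and $\overline N=0$. Inequality (10), applied to $kg$, reads
$$
(1-r)(\mathbb EB^2+\mathbb EN^2)\le\mathbb EU^2-2k\,\mathbb E[UN]+k^2\,\mathbb EN^2 .
$$
Since $k^2\le1-r$, it follows that
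$$
\mathbb EU^2-2k\,\mathbb E[UN]\ge(1-r)\,\mathbb EB^2. \tag{11}
$$

By (8),
$$
r\,\mathbb E[\zeta\bar g]=r\,\mathbb E[\zeta g]=-\mathbb E[Ug]=-\mathbb E[UN].
$$
Together with $(1-r)(1-k)=2kr$, this gives
$$
(1-r)\,\mathbb E[\zeta f]=(1-r)\,\mathbb E[\zeta B]-2k\,\mathbb E[UN].
$$
By (11), the left side of (9) is thus at least
$$
(1-r)\,\mathbb EB^2+\mathbb E\zeta^2+(1-r)\,\mathbb E[\zeta B]\ \ge\ (1-r)\,\mathbb E[B^2+\zeta B+\zeta^2]\ \ge\ 0.\qquad\square
$$

## 7 Proofs of results for the best score

### 7.1 Proof of Theorem 4.1

By Appendix A, we may assume that the law $\mu$ of $Y$ is regular. Each $Y_j$ is then unbounded above. Its function $x\mapsto\mathcal E_x(Y_j)$ is concave and unbounded, hence strictly increasing, so $\Delta>0$. Put
$$
S=\mathcal E_q(M),\qquad b_0=\frac{\Delta}{q-p},\qquad a_0=\frac{9\sqrt{\Delta S}}{q-p}.
$$
The means are nonnegative, so $\Delta\le S$ and $a_0\ge9b_0$.

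Let $\pi$ be the law of the maximizing index when $Y$ has law proportional to $e^{M/a_0}\mu$. All its entries are positive, and we apply Section 6 with this $\pi$. Testing (6) on this tilted law with $J$ the maximizing index, and using (4), we get
$$
\Psi(a_0,b)\ge a_0\Lambda_M(1/a_0)-b\log m,
\qquad
\Psi(a,b)\le a\Lambda_M(1/a). \tag{12}
$$
Testing (6) on the product law $\mu\otimes\pi$ gives $\Psi\ge0$. By (E3),
$$
b\,I(a,b)\le\mathbb E_{P_{a,b}}M\le S\qquad\text{whenever }D(a,b)\le q. \tag{13}
$$

**Step 1: Single coordinates control the noise level $b_0$.** We claim that
$$
\int_{b_0}^\infty\big(D(a,b_0)-p\big)_+\,da\le\Delta. \tag{14}
$$

For $h\ge0$, consider the tilt of $\mu$ by $e^{hy_j}$. Its relative entropy is continuous in $h$ and vanishes at $h=0$. If that entropy equals $x$, then the mean of $Y_j$ under the tilt is $\mathcal E_x(Y_j)$, by (E3) and the equality case of (4).

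Let $x_j$ be the entropy at $h=1/b_0$. By (4) and (5),
$$
\Psi(b_0,b_0)\le\sum_j\pi_j\,b_0\Lambda_{Y_j}(1/b_0)=\sum_j\pi_j\big(\mathcal E_{x_j}(Y_j)-b_0x_j\big).
$$
Let $x_j'=\min(x_j,p)$. Define an assignment $Q$ by giving $Y$, conditionally on $J=j$, the tilt with entropy $x_j'$. By (5), $D(Q)+I(Q)=\sum_j\pi_jx_j'\le p$. Thus, for $a\ge b_0$,
$$
\Psi(a,b_0)\ge\sum_j\pi_j\big(\mathcal E_{x_j'}(Y_j)-b_0x_j'\big)-(a-b_0)p .
$$
Subtracting these bounds and using $\partial_a\Psi=-D$ gives
$$
\int_{b_0}^a\big(D(a',b_0)-p\big)\,da'
\le\sum_{j:\,x_j>p}\pi_j\big(\mathcal E_{x_j}(Y_j)-\mathcal E_p(Y_j)-b_0(x_j-p)\big).
$$
Each bracket on the right is at most $\Delta$ if $x_j\le q$, and is nonpositive by concavity if $x_j>q$. Since $D$ is nonincreasing in $a$, taking the supremum over $a$ proves (14).

**Step 2: Removing the noise.** We claim that for $\alpha\ge a_0$ and $0<t\le1$,
$$
D\big(\alpha(1-t/2),\,b_0t^2\big)\le D(\alpha/2,b_0)+\frac{24\,b_0S}{\alpha^2}. \tag{15}
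$$

First, the right side is less than $q$. Indeed, (14) and monotonicity give
$$
D(\alpha/2,b_0)\le p+\frac{\Delta}{\alpha/2-b_0}\le p+\frac27(q-p),
$$
while $24b_0S/\alpha^2\le\frac8{27}(q-p)$.

Write $D(t)$ and $I(t)$ for the entropies along the curve $a=\alpha(1-t/2)$, $b=b_0t^2$, which lies in the region $b<a$. Parametrizing it by $t=e^{-\tau/2}$ gives $\dot b=-b$ and $\varepsilon=\alpha t/(4a)>0$. Since $t$ decreases with $\tau$, Lemma 6.2 gives
$$
D'(t)\ge\varphi(t)I'(t),\qquad
\varphi(t)=\frac{r^2}\varepsilon=\frac{4b_0^2t^3}{\alpha^2(1-t/2)}\le\frac{8b_0^2t^3}{\alpha^2}.
$$
The function $\varphi$ is increasing.

Suppose that $D\le q$ on $[t,1]$. By (13), $I(x)\le S/(b_0x^2)$ on that interval. Integrating by parts twice,
$$
\begin{aligned}
D(t)-D(1)&\le\varphi(t)I(t)+\int_t^1\varphi'(x)I(x)\,dx\\
&\le\frac S{b_0}\left(\frac{\varphi(t)}{t^2}+\int_t^1\frac{\varphi'(x)}{x^2}\,dx\right)\\
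&=\frac S{b_0}\left(\varphi(1)+2\int_t^1\frac{\varphi(x)}{x^3}\,dx\right)\le\frac{24\,b_0S}{\alpha^2}.
\end{aligned}
$$
So (15) holds at $t$, and in particular $D(t)<q$. By continuity, $D$ cannot reach $q$ as $t$ decreases from $1$. This proves (15) for all $t\in(0,1]$.

**Step 3: Integrating.** Fix $t$ and let $b=b_0t^2$. Substituting $a=\alpha(1-t/2)$ and applying (15) and (14),
$$
\begin{aligned}
\int_{a_0}^\infty\big(D(a,b)-p\big)_+\,da
&\le\int_{a_0}^\infty\left[\big(D(\alpha/2,b_0)-p\big)_++\frac{24b_0S}{\alpha^2}\right]d\alpha\\
&\le2\Delta+\frac{24b_0S}{a_0}\le5\sqrt{\Delta S}.
\end{aligned}
$$
Hence, for $a\ge a_0$,
$$
\Psi(a_0,b)+a_0p\le\Psi(a,b)+ap+5\sqrt{\Delta S}.
$$
Apply (12) and let $t\to0$, so that the term $b\log m$ vanishes. Since $a_0(q-p)=9\sqrt{\Delta S}$, we obtain
$$
S\le a_0\big(q+\Lambda_M(1/a_0)\big)\le a\big(p+\Lambda_M(1/a)\big)+14\sqrt{\Delta S}.
$$
For $a<a_0$, the definition of $S$ gives directly
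$$
S\le a\big(q+\Lambda_M(1/a)\big)\le a\big(p+\Lambda_M(1/a)\big)+9\sqrt{\Delta S}.
$$
Taking the infimum over all $a>0$ proves the theorem. $\square$

### 7.2 Proof of Corollary 4.2

Write $\sigma=\sigma_p$, and assume $\sigma>0$. Since $\|\mathbb EX\|\le\sigma$, centering $X$ changes its norm by at most $\sigma$ and at most doubles its weak moment. We may therefore assume $\mathbb EX=0$. By monotone convergence, it suffices to prove the bound for $M=\max_jY_j\ge0$, where $Y_j=\langle t_j,X\rangle$ and the $t_j$ form a finite symmetric subset of the dual unit ball.

Markov's inequality gives $\Pr[Y_j>-2\sigma]\ge1/2$ and $\Pr[Y_j>e\sigma]\le e^{-p}$. By log-concavity of the tail, for $t\ge0$,
$$
\Pr[Y_j>e\sigma+t]\le\exp\left(-\frac{(p-\log2)\,t}{(e+2)\sigma}\right)\le e^{-pt/(16\sigma)}.
$$
By (E4), $\mathcal E_q(Y_j)\le60\sigma q/p$ for $q\ge p$.

Apply Theorem 4.1 at levels $0$ and $q$. Solving the resulting quadratic inequality gives
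$$
\sqrt{\mathcal E_q(M)}\le\sqrt{\mathbb EM}+14\sqrt{60\sigma q/p}.
$$
Thus $\mathcal E_q(M)\le\mathbb EM+Kq/p$ for $q\ge p$, where $K=C'(\sqrt{\sigma\,\mathbb EM}+\sigma)$ and $C'$ is universal.

By (E2), $M$ is stochastically dominated by $\mathbb EM+K(1+\xi/p)$, with $\xi$ a standard exponential. Since $(\mathbb E\xi^p)^{1/p}\le p$, we conclude that $(\mathbb EM^p)^{1/p}\le\mathbb EM+2K$. $\square$

## 8 Proofs of results for the representation ratio

We use the dilation inequality of Lovász and Simonovits [21], in Guédon's form [11]. For a log-concave probability measure $\mu$, a symmetric convex set $K$ and $\lambda\ge1$,
$$
1-\mu(\lambda K)\le(1-\mu(K))^{(\lambda+1)/2}.
$$
The scores are nonnegative, so $M=\|Y\|_\infty$. Taking $K$ to be a cube gives
$$
\Pr[M>\lambda t]\le\Pr[M>t]^{(\lambda+1)/2}\qquad(t>0,\ \lambda\ge1). \tag{16}
$$

*Proof of Theorem 4.3.* Suppose that $\mathcal R>\mathcal R_j(\beta')$ for every $j$. In particular, $\rho_2>0$. Set
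$$
\delta=1-\beta,\qquad\eta=\frac1{\beta'}-1\le2\kappa\delta^6,\qquad p=\log\frac1{\rho_1},\qquad q=\log\frac1{\rho_2}.
$$
Selectivity gives $p\ge\log2$. By (3) and (16), $q\ge(1+\delta/2)p$, and so
$$
q-p\ge\delta q/3. \tag{17}
$$

**Step 1: Each score grows slowly.** The original market and each aligned market fill the same capacity, by (1) and (2). Since the aligned ratio is smaller,
$$
\Pr[u_j\ge t_j]>e^{-p},\qquad\Pr[u_j\ge(1+\eta)t_j]<e^{-q}.
$$
As $\Pr[u_j\ge s_j]\le\rho_1=e^{-p}$, the number $x_j=t_j/s_j$ is less than $1$. Therefore
$$
\Pr[Y_j\ge x_j]\ge e^{-p},\qquad\Pr[Y_j\ge x_j+\eta]\le e^{-q}.
$$
The first bound and (E2) give $\mathcal E_p(Y_j)\ge x_j$. Log-concavity of the tail gives
$$
\Pr[Y_j>x_j+\eta+t]\le e^{-(q-p)t/\eta}\qquad(t\ge0).
$$
By (E4) and (17),
$$
\mathcal E_{2q}(Y_j)-\mathcal E_p(Y_j)\le\eta+\frac{2\eta(2q+\log2)}{q-p}\le\frac{19\eta}\delta\le38\kappa\delta^5 .
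$$

**Step 2: The best score grows slowly.** Let $S=\mathcal E_{2q}(M)$ and $Z=M/S$. By (3) and (E2), $S\ge1/\beta>1$. Put $\omega=10^{-3}\delta^{5/2}$. Since $14\sqrt{38\kappa}<10^{-3}$, Theorem 4.1 at levels $p$ and $2q$ yields
$$
\mathcal E_p(Z)\ge1-\omega. \tag{18}
$$
In particular, $\mathcal E_q(Z)\ge1-\omega$ and $\mathcal E_{2q}(Z)=1$. Concavity gives $\mathcal E_{2q+x}(Z)\le1+\omega x/q$ for $x\ge0$. By (E2),
$$
\Pr[Z>1+t]\le e^{-2q-qt/\omega}\le e^{-2p-pt/\omega}\qquad(t\ge0). \tag{19}
$$

**Step 3: A contradiction.** Since $\beta S\ge1$, we have $\Pr[Z>1-\delta]\le e^{-p}$. Apply (16) with $\lambda=(1-\delta/2)/(1-\delta)\ge1+\delta/2$ to get
$$
\Pr[Z>1-\delta/2]\le e^{-(1+\delta/4)p}. \tag{20}
$$

Let $L=20\delta^{-3/2}$ and $h=Lp$. Splitting at $1-\delta/2$ and at $1$,
$$
\mathbb Ee^{h(Z-1)}\le e^{-h\delta/2}+\Pr[Z>1-\delta/2]+\int_0^\infty he^{ht}\Pr[Z>1+t]\,dt .
$$
Since $p\ge\log2$, the first term is at most
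$$
e^{-2p}\,2^{-8/\sqrt\delta}\le e^{-2p}\delta/24 .
$$
Since $L\omega=\delta/50$, inequality (19) bounds the integral by
$$
e^{-2p}\frac{L\omega}{1-L\omega}\le e^{-2p}\delta/24 .
$$
Combining these estimates with (20) and $1/12\le p/8$,
$$
\mathbb Ee^{h(Z-1)}\le e^{-(1+\delta/4)p}\left(1+\frac{\delta p}8\right)\le e^{-(1+\delta/8)p}.
$$
Using this $h$ in the definition of $\mathcal E_p$ gives
$$
\mathcal E_p(Z)\le1-\frac{\delta}{8L}=1-\frac{\delta^{5/2}}{160}<1-\omega,
$$
which contradicts (18). $\square$

## 9 Conclusion, limitations, and future work

In selective markets with log-concave attributes and nonnegative linear scores, the benefit of varied evaluations is bounded independently of the number of institutions and attributes. The advantage of alignment found in [15] thus survives in approximate form, although its exact form fails in this generality. The inequality behind this result also gives the comparison of weak and strong moments for all log-concave vectors.

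The results have clear limits. The constant and exponent in Theorem 4.3 make it a structural statement, unsuitable for numerical planning. It compares a market with full alignment and does not assert monotonicity along intermediate changes in correlation. It also requires complete preference lists and a common attribute law for the two groups.

The main open question is whether the right side of Theorem 4.1 can be replaced by $C\Delta$. That would remove the cross term in Corollary 4.2 and give the moment comparison with leading constant exactly one, which we have not proved. The corresponding question for markets is whether $1-\beta'$ can be taken proportional to $1-\beta$.

## Appendix A: From general to regular laws

We show that it suffices to prove Theorem 4.1 for regular laws. Given a log-concave $\mu$, convolve it with a centered Gaussian of covariance $n^{-1}\mathrm{Id}$, multiply the density by $e^{-|y|^2/n}$, and normalize. The resulting law $\mu_n$ is regular.

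Let $Z$ be either a coordinate or the maximum, and use a subscript $n$ for quantities computed under $\mu_n$. Since $Z$ is Lipschitz, dominated convergence gives $\mathbb E_nZ\to\mathbb EZ$. It also gives $\Lambda_n(h)\to\Lambda_Z(h)$ whenever the limit is finite. Fatou's lemma gives the same convergence when the limit is infinite.

We claim that $\mathcal E_{p,n}(Z)\to\mathcal E_p(Z)$ for every $p\ge0$. For $p=0$ this is convergence of means, so let $p>0$. The bound $\limsup_n\mathcal E_{p,n}\le\mathcal E_p$ follows from the definition as an infimum.

For the reverse bound, choose $a_n>0$ such that $a_np+a_n\Lambda_n(1/a_n)$ is within $1/n$ of $\mathcal E_{p,n}$. This expression is at least $a_np+\mathbb E_nZ$, so the $a_n$ are bounded. Pass to a subsequence that attains the lower limit and has $a_n\to a_*$. The function $a\mapsto a\Lambda_n(1/a)$ is nonincreasing, so for every $a>a_*$,
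$$
\liminf_n\mathcal E_{p,n}(Z)\ge a_*p+a\Lambda_Z(1/a)\ge\mathcal E_p(Z)-(a-a_*)p .
$$
Letting $a\downarrow a_*$ proves the claim.

Finally, add a common $o(1)$ to all coordinates under $\mu_n$ to make their means nonnegative. Both sides of the inequality in Theorem 4.1 then converge to the corresponding sides for $\mu$.
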